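\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\xo}{x^{\circ}}

\title{Marginal-Based Damping for Parallel Mean-Field Inference:\\ The Optimal Rule up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel mean-field inference converges if its natural parameters are damped in proportion to the Lipschitz constant $L$ of the energy gradient. Baqu\'e et al., who proved this, also proposed to lower the damping of each binary variable according to its current marginal. They gave no guarantee for that rule and left its multi-label extension open.

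We determine how far this idea can go. Consider the continuous rules that assign one damping value to each variable from its own marginal, and that converge from every interior starting point on all fields with constant $L$, of any size. For any number of labels, the largest step available to them is, within a factor of $51$, equal to $1/(1+LM)$. Here $M$ is the logarithmic mean of $q_{\max}$ and $1-q_{\max}$, and $q_{\max}$ is the largest label probability. A variable with $q_{\max}=1-\epsilon$ can therefore lengthen its step by a factor of at most $O(\log(1/\epsilon))$, whereas local curvature suggests up to $1/\epsilon$.

The obstruction is a pulse that circulates forever in a pairwise field with a strictly convex free energy. We also show that a rule which looks at the incoming message avoids it, and is optimal within a factor of $2$ at fixed points.
\end{abstract}

\section{Introduction}

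Segmentation, detection and many other labeling tasks are modeled by Conditional Random Fields (CRFs) that are too large for exact inference. Mean-field inference replaces the posterior by a product distribution. It is fast when all the factors are updated at once, but simultaneous updates can oscillate.

Baqu\'e, Bagautdinov, Fleuret and Fua~\cite{Baque16} removed the oscillations by moving the natural parameters only a fraction $\eta=1/(1+d)$ of the way to their targets. Any constant damping $d$ above the Lipschitz constant $L$ of the energy gradient ensures convergence. This is wasteful for a variable whose marginal barely responds to its natural parameters. For binary variables they therefore proposed $d\approx L\,q_0q_1$, where $(q_0,q_1)$ is the current marginal. They also mentioned a damping proportional to the largest label probability, and left a proper multi-label rule for future work. Their convergence theorem covers neither choice.

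How little damping can such a rule use and still converge on every field? Linearization suggests $L$ times the variance of the variable. We show that the answer is much larger, because a rule that sees only the marginal must be ready for a sudden, large message. Specifically:
\begin{itemize}
\item We prove a lower bound for all continuous rules that choose one damping value per variable from its marginal. If $1+d(q)<L\,M(q)/50$ at a single marginal $q$, where $M(q)$ is the logarithmic mean of $q_{\max}$ and $1-q_{\max}$, then the iteration has a non-constant periodic orbit on some pairwise field with constant $L$ and strictly convex free energy.
\item We prove that $d(q)=L\,M(q)$ converges on all fields with constant $L$, for any number of labels and potentials of any order. This is a multi-label adaptive rule, and it is optimal in the above class up to a constant factor.
\item We show that the variance rule, with $d=L$, becomes convergent once the size of the proposed update is added to the damping. Near a confident fixed point, this rule can be faster by a factor of order $L/\log L$ than every convergent rule in the above class.
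\end{itemize}
The orbit in the general lower bound may be unstable. For the two rules suggested in~\cite{Baque16} we obtain open sets of non-convergent initializations, even with damping parameters exponential in $L$. These examples need $L$ above an explicit constant and, for the second rule, many labels.

\section{Background and Related Work}

We first fix notation, and then review what is known about damping.

\subsection{Conditional Random Fields}

A field has $N$ variables with $K\ge2$ labels each and finite potentials. A product distribution $\bq=(q_1,\dots,q_N)$ has expected energy $\mE(\bq)$, entropy $\mH(\bq)$ and free energy $\mF=\mE-\mH$. The function $\mE$ is a polynomial, which is quadratic for a pairwise field. We speak of an \emph{$L$-field} if $\nabla\mE$ is $L$-Lipschitz in the Euclidean norm on the product of simplices. All marginals are assumed to have positive entries.

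\subsection{Parallel Mean-Field Inference}

The target of variable $i$ is $q^\star_{i,l}\propto\exp(-\nabla\mE(\bq)_{i,l})$. The update of~\cite{Baque16} is
\begin{equation}\label{eq:update}
q'_{i,l}\;\propto\;(q_{i,l})^{1-\eta_i}\,(q^\star_{i,l})^{\eta_i},
\qquad \eta_i=\frac1{1+d_i},
\end{equation}
applied to all $i$ at once. It is the proximal gradient step that minimizes $\langle p,\nabla_i\mE(\bq)\rangle-\mH(p)+d_i\KL(p\|q_i)$ over $p$.

\paragraph{Global step sizes}
No damping is needed for concave potentials~\cite{Kraehenbuehl13} or sufficiently weak interactions~\cite{Caprio26}. Convergence rates for damping in the mean parameters are given in~\cite{LeHuu21}. Eq.~\ref{eq:update} with a constant step is also the natural policy gradient method for entropy-regularized potential games, which is analyzed in~\cite{Cen22}. In these results all variables share one step size. We know of no earlier characterization of the convergent variable-wise rules.

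\paragraph{Oscillations}
The familiar failure of parallel updates is an orbit of period two~\cite{Plummer20}. Undamped symmetric networks of threshold or sigmoid units have no longer periods~\cite{Goles80,Marcus89}. We will see that a damping rule can exclude all orbits of period two and still fail. Our long orbits are modeled on the circulating waves of excitable media~\cite{Greenberg78}.

\subsection{Refinements of Pinsker's Inequality}

Let
\[
M(p)=\frac{2p-1}{\log(p/(1-p))},\qquad M(1/2)=1/2,
\]
be the logarithmic mean of $p$ and $1-p$. The divergence $\kl$ between Bernoulli distributions satisfies
\begin{equation}\label{eq:KS}
(p'-p)^2\le M(p)\,\kl(p'\|p)\qquad\text{for all }p,p'\in(0,1).
\end{equation}
This is the binary case of the inequality of Ordentlich and Weinberger~\cite{Ordentlich05}, and the dual form of that of Kearns and Saul~\cite{Kearns98}. Our convergent marginal-based rule combines it with the descent argument of~\cite{Baque16,Cen22}. The main new step is the converse: convergence itself requires this much damping, even if $\mF$ is allowed to increase along the way.

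\section{Method}

This section states the results and describes the construction. Complete proofs are in the supplementary material that follows Section~\ref{sec:discussion}.

\subsection{Damping Rules}

A \emph{marginal-based rule} is a continuous function $d\ge0$ on the open simplex, used in Eq.~\ref{eq:update} as $d_i=d(q_i)$. A \emph{message-based rule} is a continuous function $d\ge0$ of two such arguments, used as $d_i=d(q_i,q_i^\star)$. A rule may depend on $K$ and $L$, but not otherwise on the field, and in particular not on $N$. It need not be monotone or treat the labels alike.

We call a rule \emph{$L$-safe} if its iterates converge from every initialization on every pairwise $L$-field with $K$ labels whose free energy is strictly convex. This is a weak requirement, since such a field has only one fixed point.

For a marginal $q$ with largest entry $q_{\max}$, we write
\[
M(q)=M(q_{\max}),\qquad V(q)=q_{\max}(1-q_{\max}).
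\]
Both are small for confident marginals and for very diffuse ones. They differ exponentially, since $M\sim1/\log(1/V)$ as $V\to0$.

\subsection{Marginal-Based Step Size}

Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
Let $K\ge2$ and $L>0$. Every $L$-safe marginal-based rule satisfies
\[
1+d(q)\;\ge\;\frac{L\,M(q)}{50}\qquad\text{for every }q.
\]
If $K=2$ and the rule is invariant under exchanging the labels, then $1+d(q)\ge(1+L\,M(q))/2$.
\end{theorem}

A closed-form rule matches it.

\begin{theorem}\label{thm:upper}
Let $d(q)=L\,M(q)$. On every $L$-field, of any order and from any initialization, $\mF$ is non-increasing and the iterates converge to a mean-field fixed point.
\end{theorem}

Theorem~\ref{thm:lower} gives $1+LM(q)\le51(1+d(q))$. Thus no safe marginal-based rule takes a step more than $51$ times longer than that of Theorem~\ref{thm:upper}, at any marginal. Extra damping at other marginals cannot make up for a violation at one.

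\subsection{Traveling Pulses}\label{sec:pulse}

The lower bound uses fields in which only label $1$ interacts. Let $\sigma(x)=1/(1+e^{-x})$, fix a distribution $\pi$ on the other labels, and put
\[
q(x)=\big(\sigma(x),\,(1-\sigma(x))\pi\big),\qquad
\mu(x)=M(\sigma(x))=\frac{\tanh(x/2)}{x}.
\]
The function $\mu$ is even and decreases in $|x|$ from $\mu(0)=1/2$. Given a \emph{rest state} $\xo$ and a symmetric matrix $W$ with zero diagonal, consider
\begin{equation}\label{eq:field}
\mE(\bq)=-\sum_i\langle q_i,\log q(\xo)\rangle
-\frac12\sum_{i,j}W_{ij}\big(q_{i,1}-\sigma(\xo)\big)\big(q_{j,1}-\sigma(\xo)\big).
\end{equation}
If every marginal has the form $q(x_i)$, so do the targets and the next iterates. With $\eta(x)=1/(1+d(q(x)))$, Eq.~\ref{eq:update} becomes
\begin{equation}\label{eq:scalar}
x_i'=x_i+\eta(x_i)\Big(\xo-x_i+\sum_jW_{ij}\big(\sigma(x_j)-\sigma(\xo)\big)\Big).
\end{equation}
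We use two choices of $W$.
\begin{itemize}
\item The \emph{clique} of strength $\Lambda>0$ has $n\ge\Lambda+1$ variables, with $W_{ij}=-\Lambda/(n-1)$ for $i\ne j$.
\item The \emph{ring} of strength $J>0$ consists of $T\ge3$ blocks on a cycle. Each block is a clique of strength $3J$, and $W_{ij}=J/n$ between adjacent blocks.
\end{itemize}
In both, $\mF$ is strictly convex and is minimized when every variable is at rest.

Intuitively, a lightly damped variable at rest overreacts to its neighbors. Let $\xo\ne0$ and take
\begin{equation}\label{eq:J}
J=\frac{2}{\eta(\xo)\,\mu(\xo)}.
\end{equation}
Suppose a resting block has one neighbor at rest and the other at $y$, where $y=0$ or $y=-\xo$. By Eq.~\ref{eq:scalar}, the block jumps exactly to $y$. The disturbance therefore advances by one block per iteration without fading. The weaker the damping at rest, the smaller the coupling $J$ that sustains it.

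The difficulty is that we know almost nothing about the rule at the states behind the front. We show that the absence of period-two orbits, together with a suitable choice of $\xo$, forces the excited blocks to return monotonically to rest. On a long enough ring they are ready to be excited again when the front comes back, and Brouwer's theorem yields an exactly periodic orbit.

\subsection{Message-Based Step Size}

The pulse exists because the step is chosen without looking at the message. We measure the size of the proposed update by
\[
R(q,q^\star)=\max_l\log\frac{q_l^\star}{q_l}-\min_l\log\frac{q_l^\star}{q_l}.
\]

\begin{theorem}\label{thm:message}
\emph{(i)} The conclusions of Theorem~\ref{thm:upper} also hold for $d(q,q^\star)=L\,V(q)+R(q,q^\star)$.

\emph{(ii)} Every $L$-safe message-based rule satisfies $1+d(q,q)\ge(1+L\,V(q))/2$ for every $q$.
\end{theorem}

For $K=2$, the rule in (i) is the adaptive rule of~\cite{Baque16} with one extra term. That term vanishes at fixed points, where by (ii) the step is optimal within a factor of $2$. Bounding the step to keep the curvature under control is an idea we take from the self-concordant analysis of logistic losses~\cite{Bach10}.

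\section{Analytical Evaluation}

We now compare specific rules on cliques and rings. All the statements are proved, and we report no experiments.

\subsection{Baselines and Variants}

The baselines are the two adaptive choices discussed in~\cite{Baque16}, with a parameter $D$:
\begin{itemize}
\item \texttt{VARIANCE}. The binary rule $d(q)=D\,V(q)$, for which $D\approx L$ is recommended there.
\item \texttt{MAX}. The rule $d(q)=D\,q_{\max}$.
\end{itemize}
We write \texttt{LOGMEAN} for the rule of Theorem~\ref{thm:upper} and \texttt{RESIDUAL} for that of Theorem~\ref{thm:message}(i).

\subsection{Comparative Results}

\paragraph{Binary fields}
The recommended setting $D=L$ of \texttt{VARIANCE} fails for every $L\ge8$, and so do far larger values.

\begin{proposition}\label{prop:variance}
Let $L\ge6$ and $0\le D\le e^{L/2}/5$. On some binary pairwise $L$-field with strictly convex $\mF$, \texttt{VARIANCE} fails to converge from a non-empty open set of initializations.
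\end{proposition}

\paragraph{Many labels}
\texttt{MAX} shows that excluding period-two orbits is not enough. The next statement applies, for instance, when $160\le L=D\le K$.

\begin{proposition}\label{prop:max}
If $D\ge L$, then \texttt{MAX} has no orbit of period two on any $L$-field. If $5\le L\le D\le K$ and $25(1+\log D)\le L$, it nevertheless fails to converge from a non-empty open set of initializations, on some pairwise $L$-field with strictly convex $\mF$.
\end{proposition}

\paragraph{Speed}
The \emph{local rate} of a rule is the spectral radius of the Jacobian of its update at the fixed point. The gap between $M$ and $V$ can cost a factor of order $L/\log L$ in the number of iterations per digit of accuracy.

\begin{proposition}\label{prop:speed}
For $L\ge5$, there is a binary pairwise $L$-field with strictly convex $\mF$ on which \texttt{RESIDUAL} has local rate at most $5/8$, while every $L$-safe marginal-based rule has local rate at least $1-50(1+\log L)/L$.
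\end{proposition}

\section{Discussion and Future Work}\label{sec:discussion}

Among continuous marginal-based rules with a worst-case guarantee, \texttt{LOGMEAN} leaves only a constant factor to be gained. To use the local curvature safely, a rule needs more information, and the incoming message is enough. That message is computed in any case, so \texttt{RESIDUAL} adds only $O(K)$ operations per variable.

Our bounds are worst-case statements. They do not contradict the good behavior of \texttt{VARIANCE} on the benchmarks of~\cite{Baque16}. The constant $50$ has not been optimized, and the size of the ring depends on the rule. We do not know whether every rule that violates Theorem~\ref{thm:lower} fails on a set of positive measure. Rules that damp each label differently, or that have memory as momentum and ADAM do, lie outside our lower bound.

\appendix
\section{Supplementary Material}

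\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:message}(i)}

By Eq.~\ref{eq:update}, the vector $\nabla_i\mE(\bq)+\log q_i'+d_i(\log q_i'-\log q_i)$ has equal entries. Pairing it with $q_i'-q_i$ gives
\[
\langle\nabla_i\mE(\bq),q_i'-q_i\rangle-\mH(q_i')+\mH(q_i)=-\KL(q_i\|q_i')-d_iS_i,
\]
where $S_i=\KL(q_i\|q_i')+\KL(q_i'\|q_i)$. We show below that both rules satisfy
\begin{equation}\label{eq:key}
\tfrac L2\|q_i'-q_i\|^2\le d_iS_i .
\end{equation}
Since $\nabla\mE$ is $L$-Lipschitz, it follows that
\begin{equation}\label{eq:descent}
\mF(\bq')\le\mF(\bq)-\sum_i\KL(q_i\|q_i').
\end{equation}
To prove Eq.~\ref{eq:key}, we drop the index $i$. No entry of $q$ is closer to $1/2$ than $q_{\max}$. Hence $M(q_l)\le M(q)$ and $q_l(1-q_l)\le V(q)$ for all $l$.

\paragraph{\texttt{LOGMEAN}}
We use the inequality
\begin{equation}\label{eq:bethe}
\sum_l\kl(q'_l\|q_l)\le2\,\KL(q'\|q),
\end{equation}
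which is equivalent to a concavity result of Vontobel~\cite{Vontobel13}. Here is a short proof. As functions of $q'$ on the simplex, both sides vanish to first order at $q'=q$. It therefore suffices to compare their second derivatives at a point $r$, in a direction $u$ with $\sum_lu_l=0$. Put $\chi=\sum_lu_l^2/r_l$. Cauchy--Schwarz gives $u_l^2/(1-r_l)\le\sum_{j\ne l}u_j^2/r_j$, that is,
\begin{equation}\label{eq:chi}
\frac{u_l^2}{r_l(1-r_l)}\le\chi .
\end{equation}
Multiplying by $r_l$ and summing gives $\sum_lu_l^2/(1-r_l)\le\chi$. The second derivative of the left side of Eq.~\ref{eq:bethe} is $\chi+\sum_lu_l^2/(1-r_l)\le2\chi$, and that of the right side is $2\chi$.

Eqs.~\ref{eq:KS} and~\ref{eq:bethe} give $\|q'-q\|^2\le2M(q)\KL(q'\|q)$, which implies Eq.~\ref{eq:key}.

\paragraph{\texttt{RESIDUAL}}
Let $\delta=\eta\log(q^\star/q)$ and $q^\tau\propto q\,e^{\tau\delta}$, so that $q^0=q$ and $q^1=q'$. The entries of $\delta$ span an interval of length $s=\eta R<1$. The log-odds of each label thus move by at most $s$ as $\tau$ runs over $[0,1]$. Since $|(\log\sigma')'|\le1$, we get $q_l^\tau(1-q_l^\tau)\le e^sV(q)$.

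The matrix $C=\int_0^1\big(\operatorname{diag}q^\tau-q^\tau(q^\tau)^\top\big)d\tau$ is positive semi-definite. Its absolute row sums are at most $2e^sV(q)\le2V(q)/(1-s)$. Moreover, $q'-q=C\delta$ and $S=\delta^\top C\delta$. Therefore
\[
\tfrac L2\|q'-q\|^2\le\frac{L\,V(q)}{1-s}\,S\le d\,S,
\]
because $LV(q)=d-R=d-s(1+d)\le d(1-s)$.

\paragraph{Convergence}
Use the coordinates $\theta_{i,l}=\log(q_{i,l}/q_{i,K})$, in which $\theta_i'=\theta_i+\eta_i(\theta_i^\star-\theta_i)$. The targets are bounded, so the orbit is bounded and the $\eta_i$ are bounded away from zero. Along the orbit we thus have
\[
\|\nabla_\theta\mF\|\le c_1\|\theta^\star-\theta\|\le c_2\|\theta'-\theta\|,
\qquad
\mF(\bq)-\mF(\bq')\ge c_3\|\theta'-\theta\|^2,
\]
with positive constants, the last inequality by Eq.~\ref{eq:descent}.

We now use the theorem of Absil, Mahony and Andrews~\cite{Absil05}. Let $\phi$ be real analytic and $c>0$. A bounded sequence converges if it satisfies $\phi(\theta^t)-\phi(\theta^{t+1})\ge c\|\nabla\phi(\theta^t)\|\,\|\theta^{t+1}-\theta^t\|$, and if $\phi(\theta^{t+1})=\phi(\theta^t)$ implies $\theta^{t+1}=\theta^t$. These conditions hold for $\phi=\mF$. The limit is a fixed point because $\theta^\star-\theta\to0$. \qed

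\subsection{Cliques and Rings}

\begin{lemma}\label{lem:fields}
Cliques and rings have strictly convex free energy. A clique is an $L$-field if $\Lambda\le L$, and a ring is one if $5J\le L$. If $K=2$ and $\xo=0$, a clique can be written as an $L$-field whenever $\Lambda\le2L$.
\end{lemma}

\begin{proof}
The eigenvalues of $W$ for the clique are $-\Lambda$ and $\Lambda/(n-1)$. For the ring they are $-3J+2J\cos(2\pi k/T)$ on block-constant vectors, and $3J/(n-1)$ on their orthogonal complement. So $\|W\|=\Lambda$ for the clique, $\|W\|\le5J$ for the ring, and $W\preceq I$ in both cases. The Hessian of Eq.~\ref{eq:field} has norm $\|W\|$.

The second derivative of $\mF$ in a tangent direction $u$ is at least $\sum_i(\chi_i-u_{i,1}^2)$, where $\chi_i=\sum_lu_{i,l}^2/q_{i,l}$. By Eq.~\ref{eq:chi}, $u_{i,1}^2\le\chi_i/4$. Hence this derivative is positive for $u\ne0$.

For the last claim, replace $q_{i,1}-1/2$ in Eq.~\ref{eq:field} by $(q_{i,1}-q_{i,2})/2$. This changes neither $\mF$ on the simplices nor the updates, and it halves the norm of the Hessian.
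\end{proof}

\subsection{Orbits of Period Two}

\begin{lemma}\label{lem:flip}
For an $L$-safe rule of either kind, any $\pi$ and any $x$, the step $\eta$ taken when marginal and target both equal $q(x)$ satisfies $\eta\,(1+L\sigma'(x))\le2$.
\end{lemma}

\begin{proof}
Take the clique with $\Lambda=L$ and $\xo=x$, and give all variables the same state $y$. They evolve by
\[
f(y)=y+\tilde\eta(y)\big(x-y-L(\sigma(y)-\sigma(x))\big),
\]
where $\tilde\eta$ is continuous, takes values in $(0,1]$, and has $\tilde\eta(x)=\eta$. The map $f$ sends $[x-L,x+L]$ into itself. Its only fixed point is $x$, where it has derivative $1-\eta(1+L\sigma'(x))$.

If this derivative is below $-1$, then $f(f(y))>y$ for $y$ slightly larger than $x$, while $f(f(x+L))\le x+L$. So $f\circ f$ has a fixed point other than $x$. Its orbit does not converge, which contradicts safety.
\end{proof}

After renaming the labels so that label $1$ is a most likely one, any marginal $q$ equals $q(x)$ for suitable $\pi$ and $x$. Then $V(q)=\sigma'(x)$ and $M(q)=\mu(x)$. Lemma~\ref{lem:flip} thus proves Theorem~\ref{thm:message}(ii).

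For the second claim of Theorem~\ref{thm:lower}, note that $\eta(x)$ is even for a symmetric binary rule. Suppose that $\eta(x)(1+L\mu(x))>2$ for some $x$. By continuity we may assume $x\ne0$. Choose $\Lambda\in(0,2L)$ such that $\eta(x)(1+\Lambda\mu(x)/2)=2$. On the clique of strength $\Lambda$ with $\xo=0$, Eq.~\ref{eq:scalar} exchanges the constant states $x$ and $-x$. By Lemma~\ref{lem:fields}, the rule is not $L$-safe.

\subsection{A Single Pulse}

Fix $\xo<0$, let $J$ be given by Eq.~\ref{eq:J}, and put $v(x)=J(\sigma(x)-\sigma(\xo))$ and $\kappa=4/25$. Consider the recurrence
\begin{equation}\label{eq:wave}
z_{a+1}=z_a+\eta(z_a)\big(\xo-z_a+v(z_{a+1})-3v(z_a)+v(z_{a-1})\big).
\end{equation}
A $T$-periodic solution gives an orbit on the ring with $T$ blocks, in which block $k$ has state $z_{t-k}$ at time $t$. The recurrence is implicit in $z_{a+1}$ and can have several solutions. We first construct one that leaves the rest state and returns to it in infinite time.

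\begin{lemma}\label{lem:wake}
Let $y\in\{0,-\xo\}$, and assume that for all $x\in[\xo,y]$,
\begin{equation}\label{eq:hyp}
\eta(x)\le\tfrac12,\qquad J\,\eta(x)\,\sigma'(\min\{x,0\})\le\kappa .
\end{equation}
Then there is a sequence with $z_{-2}=z_{-1}=\xo$ and $y=z_0>z_1>\cdots\to\xo$ that satisfies Eq.~\ref{eq:wave} for all $a\ge-1$. Moreover, $J\eta(z_a)\sigma'(z_{a+1})\le\kappa$ for all $a\ge0$.
\end{lemma}

\begin{proof}
For $a=-1$, the equation reads $y-\xo=\eta(\xo)v(y)$. It holds because Eq.~\ref{eq:J} gives $\eta(\xo)v(0)=|\xo|$ and $\eta(\xo)v(-\xo)=2|\xo|$.

For $a\ge0$, define
\[
r_a=z_a-\xo+v(z_a),\qquad \rho_a=r_a+v(z_a)-v(z_{a-1}).
\]
We maintain by induction that $z_a\in(\xo,y]$ and $\rho_a>0$, which is true for $a=0$. Write $z_{a+1}=z_a-s$ and $w=v(z_a)-v(z_a-s)$. Then Eq.~\ref{eq:wave} becomes
\[
s=\eta(z_a)(\rho_a+w).
\]
On $(-\infty,z_a]$ we have $\sigma'\le\sigma'(\min\{z_a,0\})$. By Eq.~\ref{eq:hyp}, $0\le\eta(z_a)w\le\kappa s$ for all $s\ge0$. The intermediate value theorem gives a solution $s>0$, and it satisfies
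\[
s\le\frac{\eta(z_a)\rho_a}{1-\kappa},\qquad w\le\frac{\kappa\rho_a}{1-\kappa}.
\]
The same bound on $\sigma'$ gives the last claim of the lemma. Now $r_{a+1}=r_a-s-w$, and
\begin{equation}\label{eq:rho}
\rho_{a+1}=r_{a+1}-w\ge r_a-\frac{\eta(z_a)+2\kappa}{1-\kappa}\,\rho_a .
\end{equation}

For $a\ge1$, we have $\rho_a<r_a$, and the fraction in Eq.~\ref{eq:rho} is at most $0.82/0.84<1$. For $a=0$, we have $\rho_0=r_0+v(y)<2r_0$. Also $J\ge8$, because $\eta(\xo)$ and $\mu(\xo)$ are at most $1/2$. So Eq.~\ref{eq:hyp} gives $\eta(y)\le4\kappa/J\le0.08$, and the fraction is at most $0.40/0.84<1/2$.

In both cases $\rho_{a+1}>0$. Hence $r_{a+1}>0$, which means $z_{a+1}>\xo$. This completes the induction.

The sequence decreases to a limit $z\ge\xo$. Passing to the limit in Eq.~\ref{eq:wave} gives $z-\xo+v(z)=0$, so $z=\xo$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

It remains to prove the first claim. Suppose that the rule is $L$-safe and that $L\eta(x_1)\mu(x_1)>50$ for some $\pi$ and $x_1$. Eq.~\ref{eq:scalar} keeps its form if we negate all states, including $\xo$, and replace $\eta(x)$ by $\eta(-x)$. We may therefore assume $x_1\le0$.

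\paragraph{Choosing the rest state}
By Lemma~\ref{lem:flip}, $\eta(x)\sigma'(x)\le2/L$ for all $x$. In particular, $L\eta(0)\mu(0)\le4$. Let $\xo<0$ be the largest point of $[x_1,0]$ at which $L\eta\mu=25$. For $x\in[\xo,0]$,
\[
\eta(x)\le\frac{25}{L\mu(x)}\le\frac{25}{L\mu(x_1)}<\frac{\eta(x_1)}2\le\frac12 .
\]
Eq.~\ref{eq:J} gives $J=2L/25$. Hence $5J\le L$ and $J\eta(x)\sigma'(x)\le\kappa$ for all $x$. Lemma~\ref{lem:wake} applies with $y=0$. Let $(z_a)$ be the resulting sequence.

\paragraph{Perturbing the pulse}
As an equation for $z=z_{a+1}$, Eq.~\ref{eq:wave} has the form $z-\alpha\sigma(z)=\beta$. Here $\alpha=J\eta(z_a)$, and both $\alpha$ and $\beta$ are continuous in $(z_{a-1},z_a)$.

Along our sequence, $\alpha\sigma'(z_{a+1})\ne1$. Indeed, it is at most $\kappa$ for $a\ge0$, and it equals $1/(2\mu(\xo))>1$ for $a=-1$. We apply the implicit function theorem in the parameters $(\alpha,\beta)$. It shows that each step $(z_{a-1},z_a)\mapsto(z_a,z_{a+1})$ extends to a continuous map $G_a$, defined near $(z_{a-1},z_a)$, that solves Eq.~\ref{eq:wave}.

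\paragraph{Contraction near rest}
Let $\eta^\circ=\eta(\xo)$ and $\kappa^\circ=J\eta^\circ\sigma'(\xo)\le\kappa$. In the same way, the constant solution $\xo$ extends to a continuous step map $G:(x_-,x)\mapsto(x,x_+)$ that fixes $(\xo,\xo)$.

Write $v(x)=c(x)(x-\xo)$ with $c$ continuous. Let $u_-,u,u_+$ be the deviations of $x_-,x,x_+$ from $\xo$. Eq.~\ref{eq:wave} reads
\[
\big(1-\eta(x)c(x_+)\big)u_+=\big(1-\eta(x)-3\eta(x)c(x)\big)u+\eta(x)c(x_-)\,u_- .
\]
At rest, the three coefficients are $1-\kappa^\circ$, $1-\eta^\circ-3\kappa^\circ$ and $\kappa^\circ$. They are positive, and the last two add up to less than the first. So there are $\gamma<1$ and a square $U$ centered at $(\xo,\xo)$ on which $|u_+|\le\gamma\max\{|u|,|u_-|\}$. Thus $G(U)\subset U$, and $G^m(U)$ shrinks uniformly to $(\xo,\xo)$ as $m\to\infty$.

\paragraph{Closing the ring}
Choose $b\ge1$ such that $(z_b,z_{b+1})$ lies in the interior of $U$. For a small closed square $Q$ centered at $(\xo,\xo)$, the composition $G_b\circ\cdots\circ G_{-1}$ is defined and continuous on $Q$, and maps $Q$ into $U$. We also take $Q$ so small that the new value produced by $G_{-1}$ exceeds $\xo/2$, while all coordinates of points of $Q$ are below $\xo/2$.

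For large $m$, the map $G^m\circ G_b\circ\cdots\circ G_{-1}$ sends $Q$ into itself. By Brouwer's theorem it has a fixed point. This gives a non-constant solution of Eq.~\ref{eq:wave} with period $T=m+b+2$, and hence a non-convergent orbit on the ring with $T$ blocks. By Lemma~\ref{lem:fields}, this contradicts safety. \qed

\subsection{Proof of Proposition~\ref{prop:variance}}

Take the binary clique with $\xo=0$ and $\Lambda=2L$. The target of variable $i$ is $-L$ times the average of $\tanh(x_j/2)$ over $j\ne i$.

Suppose that all states lie in $(L/2,L)$. Since $\tanh(3/2)>0.9$, all targets lie in $(-L,-0.9L)$. Also $d_i\le De^{-L/2}\le1/5$. Therefore
\[
-L<x_i'\le L\,\frac{d_i-0.9}{1+d_i}<-\frac L2 .
\]
By symmetry, the next update brings all states back to $(L/2,L)$, and the alternation continues forever. \qed

\subsection{Proof of Proposition~\ref{prop:max}}

\paragraph{No period two}
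Suppose that the update exchanges $\bq$ and $\bq'$, with dampings $d_i$ and $d_i'$. We subtract the logarithms of the two update equations and pair the result with $\bq'-\bq$. This gives
\[
\sum_i(1+d_i+d_i')S_i=\langle\nabla\mE(\bq')-\nabla\mE(\bq),\bq'-\bq\rangle\le L\|\bq'-\bq\|^2 .
\]
We have $S_i\ge\sum_l(q'_{i,l}-q_{i,l})^2/\max\{q_{i,l},q'_{i,l}\}$, so $(d_i+d_i')S_i\ge D\|q_i'-q_i\|^2$. If $D\ge L$, all $S_i$ must vanish, and $\bq=\bq'$.

\paragraph{The pulse}
Let $\pi$ be uniform and $\sigma(\xo)=1/D$. Since $D\le K$, label $1$ is a most likely label of $q(x)$ for $x\ge\xo$. There $\eta(x)=1/(1+D\sigma(x))\le1/2$, with equality at $\xo$. For $D\ge5$,
\begin{equation}\label{eq:Mbound}
\frac1{M(1/D)}=\log(D-1)+\frac{2\log(D-1)}{D-2}\le1+\log D .
\end{equation}
Hence $J\le4(1+\log D)\le\kappa L$, and so $5J\le L$. Since $\sigma'(\min\{x,0\})\le\sigma(x)$, the second quantity in Eq.~\ref{eq:hyp} is at most $J/D\le\kappa$.

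We apply Lemma~\ref{lem:wake} with $y=-\xo$. This time $J\eta(z_a)\sigma'(z_{a+1})<1$ also holds for $a=-1$, where it equals $\kappa^\circ=J\eta(\xo)\sigma'(\xo)\le J/(2D)\le0.08$.

\paragraph{A trapping region}
We now allow the variables of a block to differ. An average of values of $v$ over an interval is the value of $v$ at a point of that interval. The update of a variable in state $x$ therefore has the form
\[
H=x+\eta(x)\big(\xo-x+v(x_+)-3v(\bar x)+v(x_-)\big),
\]
where $\bar x$ represents the rest of its block, and $x_-$ and $x_+$ the adjacent blocks.

Call a triple $(I,I',I'')$ of compact intervals \emph{strict} if $H$ lies in the interior of $I''$ whenever $x_-\in I$, $x,\bar x\in I'$ and $x_+\in I''$. Shrinking $I$ or $I'$ preserves strictness. We build a cyclic list of intervals in which all consecutive triples are strict.

Let $B_\epsilon=[\xo-\epsilon,\xo+\epsilon]$. If all four arguments lie in $B_\epsilon$, then as $\epsilon\to0$,
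\[
|H-\xo|\le\big(\tfrac12+5\kappa^\circ+o(1)\big)\epsilon\le(0.9+o(1))\epsilon .
\]
So with $\gamma=0.95$, the triple $(B_\epsilon,B_\epsilon,B_{\gamma\epsilon})$ is strict for all $\epsilon$ up to some $\epsilon_0\in(0,|\xo|)$. Choose $b\ge1$ such that $z_{b-1}$ and $z_b$ lie in the interior of $B_{\epsilon_0}$.

Let $a\ge-1$, and set $x_-=z_{a-1}$ and $x=\bar x=z_a$. The map $x_+\mapsto H$ then fixes $z_{a+1}$, and its derivative there lies in $(0,1)$. Take any small enough interval $I_{a+1}$ centered at $z_{a+1}$. By continuity, $(I_{a-1},I_a,I_{a+1})$ is strict once $I_{a-1}$ and $I_a$ are small enough intervals centered at $z_{a-1}$ and $z_a$.

We make these choices for $a=b-1,\dots,-1$, in that order, with $I_{b-1},I_b\subset B_{\epsilon_0}$ and $I_0\subset(0,\infty)$. Each choice shrinks only the first or second entries of triples already treated. Now consider the cyclic list
\[
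I_0,\ \dots,\ I_b,\ B_{\gamma\epsilon_0},\ B_{\gamma\epsilon_0},\ B_{\gamma^2\epsilon_0},\ B_{\gamma^2\epsilon_0},\ \dots,\ B_{\gamma^m\epsilon_0},\ B_{\gamma^m\epsilon_0},
\]
where $m\ge1$ is so large that $B_{\gamma^m\epsilon_0}\subset I_{-2}\cap I_{-1}$. All its consecutive triples are strict. Denote its length by $T$ and its entries by $A_a$, with $a$ taken modulo $T$.

On the ring with $T$ blocks, suppose that all states of each block $k$ lie in $A_{t-k}$ at time $t$. Then they lie in the interior of $A_{t+1-k}$ at time $t+1$. Every variable visits both $I_0$ and $B_{\epsilon_0}$ infinitely often, so the orbit does not converge.

Finally, we leave the curve $q(x)$. Every marginal can be written uniquely as $q\propto(e^x,\pi_2e^{\xi_2},\dots,\pi_Ke^{\xi_K})$ with $\sum_l\xi_l=0$. The update multiplies $\xi$ by $1-\eta$, so the condition $\|\xi\|_\infty\le\delta$ is preserved for every variable. The update of $x$ is continuous in all coordinates. By compactness, the strict inclusions above persist for small $\delta>0$. This gives a set of non-convergent initializations with non-empty interior. \qed

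\subsection{Proof of Proposition~\ref{prop:speed}}

Take the binary clique with $\Lambda=L$ and $\sigma(\xo)=1/L$, and put $V=\sigma'(\xo)\le\min\{1/L,1/4\}$. The step size is continuous and multiplies a smooth quantity that vanishes at the fixed point. The update is therefore differentiable there, with Jacobian $I-\eta(I-VW)$, where $\eta$ is the step at rest. Its eigenvalues are
\[
1-\eta(1+LV)\qquad\text{and}\qquad1-\eta\Big(1-\frac{LV}{n-1}\Big).
\]
For \texttt{RESIDUAL}, $\eta=1/(1+LV)\ge1/2$. The first eigenvalue is then $0$, and the second lies in $[0,5/8]$ because $n-1\ge L$.

For any rule, the second eigenvalue is at least $1-\eta$. If the rule is marginal-based and $L$-safe, Theorem~\ref{thm:lower} and Eq.~\ref{eq:Mbound} give $\eta\le50(1+\log L)/L$. \qed

\end{document}
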